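# Step-down testing of independence in high-dimensional data: significance levels from Turán graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Nishiyama and Pavlenko proposed a step-down procedure, based on $\rho V$ coefficients, that tests the independence of every subset of $k$ high-dimensional normal vectors. We ask which significance levels such a procedure may use. Its Tukey–Welsch levels do not control the family-wise error rate: for $k\ge4$, the largest limiting probability of declaring an independent pair dependent is exactly $1-(1-\alpha)^{2\lfloor k^2/4\rfloor/k}$. Control is restored by testing subsets of size $q$ at level $1-(1-\alpha)^{1/t_q}$, where $t_q$ is the largest product of $q$ positive integers with sum $k$. The proof rests on a joint central limit theorem under partial independence and on an inequality for maximal cliques that strengthens the Moon–Moser and Nielsen bounds. We determine the smallest valid critical values exactly when the vectors form independent clusters, when $k\le4$, and when $\alpha$ is sufficiently small. For fixed $\alpha$ we determine their order at every step, with the sharp constant for small and for very large subsets.

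*Key words:* RV-coefficient, Family-wise error rate, Step-down procedure, Maximal clique, Turán graph

## 1. Introduction

When mutual independence of $k$ random vectors is rejected, one usually wants to know which vectors are dependent. Hyodo, Nishiyama and Pavlenko [9] address this by applying their high-dimensional $\rho V$ test to smaller and smaller subsets. Their significance levels are the ones that Tukey and Welsch designed for comparing means. Those levels rely on the transitivity of equality, and independence is not transitive. In this paper we work out the levels that belong to independence.

### *1.1. Background and motivation*

In a comparison of $k$ means, the maximal sets of equal means are disjoint. Their sizes $q_i$ satisfy $\sum_iq_i/k\le1$, which explains the level $1-(1-\alpha)^{q/k}$ for sets of size $q$; see Welsch [24]. The optimal choice of levels in that problem was studied by Lehmann and Shaffer [13].

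For independence, a step-down procedure based on closed testing was considered by Takahashi, Nishiyama and Seo [23] for scalar components, and in [9] for high-dimensional vectors. Remark 3 of [9] deduces error control from the assertion that the family of hypotheses is closed under intersection. For $k\ge3$ it is not. If $\mathbf x_1$ is independent of $\mathbf x_2$ and of $\mathbf x_3$, then $\mathbf x_2$ and $\mathbf x_3$ may still be dependent. The maximal true hypotheses are the maximal cliques of an arbitrary graph, and they can overlap.

Moon and Moser [17] showed that a graph on $k$ vertices has at most $3^{k/3}$ maximal cliques. Nielsen [19] found the maximum number of a given size; see also Byskov [3] and Song and Yao [22]. A step-down test needs one inequality covering all sizes at once, and Theorem 3 supplies it. We have not found this inequality in the literature. Its proof uses a random ordering, an idea familiar from Lubell [14], the Caro–Wei bound [1], and Paturi, Pudlák and Zane [20]. The localized Turán theorems of Malec and Tompkins [15] and Kirsch and Nir [11] are related, but they weight copies of one fixed subgraph.

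General methods such as those of Holm [8] and Meijer and Goeman [16] also apply to independence hypotheses, with levels that depend on earlier rejections. As in [13], our optimality statements concern procedures whose critical values depend only on the size of the subset.

### *1.2. Preliminaries and notations*

Let $k\ge3$ and $[k]=\{1,\dots,k\}$. We observe $n$ independent copies of a normal vector $(\mathbf x_1^\top,\dots,\mathbf x_k^\top)^\top$ with $p$-dimensional blocks and positive definite covariance matrix $\boldsymbol\Sigma=(\boldsymbol\Sigma_{gh})$. This is the setting of [9] with equal sample sizes. Write $\mathbf S_{gh}$ for the sample covariance blocks, and put

$$\rho V_{gh}=\frac{\|\boldsymbol\Sigma_{gh}\|_F^2}{\|\boldsymbol\Sigma_{gg}\|_F\|\boldsymbol\Sigma_{hh}\|_F},\qquad 
Q_{gh}=\frac{(n-1)^2}{(n-2)(n+1)}\Big\{\|\mathbf S_{gh}\|_F^2-\frac{\operatorname{tr}\mathbf S_{gg}\operatorname{tr}\mathbf S_{hh}}{n-1}\Big\}.$$

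The estimator of $\rho V_{gh}$ in [9] is $HRV_{gh}=Q_{gh}/(Q_{gg}Q_{hh})^{1/2}$. For $S\subseteq[k]$ with $|S|\ge2$, let $\mathcal H_S$ be the hypothesis that the $\mathbf x_g$, $g\in S$, are mutually independent. Its standardized statistic is

$$Z_S=\binom{|S|}{2}^{-1/2}\sum_{\{g,h\}\subseteq S}Z_{gh},\qquad Z_{gh}=\frac{n}{\sqrt2}HRV_{gh}.\tag{1}$$

Let $\mathbf c=(c_2,\dots,c_k)$ be critical values, with levels $\alpha_q=1-\Phi(c_q)$, and write $z_a=\Phi^{-1}(1-a)$. Call $S$ *significant* if $Z_S\ge c_{|S|}$. The step-down procedure rejects $\mathcal H_S$ if and only if every $S'\supseteq S$ is significant. The levels used in [9] are

$$\alpha_q=1-(1-\alpha)^{q/k}\quad(2\le q\le k-2),\qquad \alpha_{k-1}=\alpha_k=\alpha.\tag{2}$$

A sequence of models with $k$ fixed and $n,p\to\infty$ is *admissible* if it satisfies the condition of [9],

$$\text{(A1)}\qquad\|\boldsymbol\Sigma_{gg}^2\|_F^2/\|\boldsymbol\Sigma_{gg}\|_F^4\to0\quad\text{for all }g\in[k].$$

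Taking the supremum over admissible sequences, define

$$\mathrm{FWE}(\mathbf c)=\sup\ \limsup_{n\to\infty}\ \Pr(\text{some true }\mathcal H_S\text{ is rejected}).$$

Let $\mathrm{FWE}_2(\mathbf c)\le\mathrm{FWE}(\mathbf c)$ be the same quantity when only errors with $|S|=2$ are counted.

The *null graph* $G$ has vertex set $[k]$ and an edge $gh$ whenever $\boldsymbol\Sigma_{gh}=\mathbf O$. Thus $\mathcal H_S$ is true exactly when $S$ is a clique. Let $\mathcal C(G)$ be the set of maximal cliques, including isolated vertices.

We call $\boldsymbol\Sigma$ *clustered* if dependence is transitive, that is, if $G$ is complete multipartite. Restricting the supremum to clustered matrices defines $\mathrm{FWE}^{\rm cl}(\mathbf c)$.

The Turán graph $T_{k,q}$ is the complete $q$-partite graph on $[k]$ whose part sizes differ by at most one. The product of these sizes is denoted by $t_q$. It is the number of maximal cliques of $T_{k,q}$, and also the largest product of $q$ positive integers with sum $k$. In particular,

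$$t_2=\lfloor k^2/4\rfloor,\qquad t_q\le\min\{(k/q)^q,3^{k/3}\},\qquad t_q=2^{k-q}\ \text{ for }q\ge k/2.$$

Section 2 reduces the error rate to an extremal problem on graphs. Section 3 contains the results on levels, Section 4 gives numerical values, and Section 5 is a summary. The proofs are in the appendices.

## 2. Methodology and theory

### *2.1. Vector correlation coefficients under partial independence*

The central limit theorem of [9] assumes that all the vectors are independent. We need the joint limit of the null statistics when other pairs are arbitrarily dependent.

**Theorem 1.** *Consider an admissible sequence with a fixed null graph $G$ and $\rho V_{gh}\to r_{gh}$ for all $g,h$. Then $(Z_{gh})_{gh\in E(G)}$ converges in distribution to $\mathcal N(\mathbf 0,\boldsymbol\Gamma)$, where*

$$\Gamma_{gh,uv}=r_{gu}r_{hv}+r_{gv}r_{hu}.$$

*Proof.* See Appendix A. □

The limiting correlations are nonnegative, whatever the signs of the entries of $\boldsymbol\Sigma$. This identifies the least favourable case. Attach independent $\mathcal N(0,1)$ weights $W_{gh}$ to all pairs in $[k]$, define $W_S$ from them as in (1), and put

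$$P_G(\mathbf c)=\Pr\{W_C\ge c_{|C|}\text{ for some }C\in\mathcal C(G)\text{ with }|C|\ge2\},\qquad M_q=\max_{C\in\mathcal C(T_{k,q})}W_C.$$

**Theorem 2.** *We have $\mathrm{FWE}(\mathbf c)=\max_GP_G(\mathbf c)$, where $G$ ranges over all graphs on $[k]$. The same holds for $\mathrm{FWE}^{\rm cl}(\mathbf c)$ with $G$ restricted to complete multipartite graphs.*

*Proof.* See Appendix B. □

### *2.2. An inequality for maximal cliques*

The next result takes the place of $\sum_iq_i/k\le1$.

**Theorem 3.** *Every graph $G$ on $k$ vertices satisfies*

$$\sum_{C\in\mathcal C(G)}\frac1{t_{|C|}}\le1,\tag{3}$$

*with equality if and only if $G$ is a Turán graph. If $G$ is not complete multipartite, the sum is at most $1-1/k!$.*

*Proof.* See Appendix C. □

**Remark 1.** Keeping the terms of one size in (3) gives Nielsen's bound of $t_q$ maximal cliques of size $q$. Replacing every denominator by $\max_qt_q$ gives the Moon–Moser theorem. Lubell's inequality for antichains gives (3) only with the larger denominators $\binom{k}{|C|}$, and at $|C|=k/2$ these are of order $2^k/\sqrt k$ instead of $2^{k/2}$.

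## 3. Significance levels for the stepwise test

### *3.1. The error rate of the Tukey–Welsch levels*

**Theorem 4.** *Let $0<\alpha<1$ and use the levels (2). Then*

$$\mathrm{FWE}_2=\begin{cases}1-(1-\alpha)^2,&k=3,\\[2pt] 1-(1-\alpha)^{2\lfloor k^2/4\rfloor/k},&k\ge4.\end{cases}$$

*Moreover, as $\alpha\to0$, the ratio $\mathrm{FWE}/\alpha$ tends to the largest of the numbers $2$ and $qt_q/k$, $2\le q\le k-2$. This limit is of order $3^{k/3}$.*

*Proof.* See Appendix D. □

The nominal level is therefore exceeded for every $k\ge3$, even if only conclusions about pairs count, and the error rate tends to one as $k$ grows. The worst case for pairs consists of two independent clusters of nearly equal size, with weak but detectable dependence inside each cluster.

**Remark 2.** If only pairs are of interest, it suffices to change the last two steps. Appendix D shows that $\alpha_2=\alpha_3=1-(1-\alpha)^{1/t_2}$ gives $\mathrm{FWE}_2=\alpha$, whatever the other levels are. The earlier steps may even be omitted.

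### *3.2. The proposed levels*

To protect all the hypotheses, we propose the *Turán levels*

$$\alpha^{\rm T}_q=1-(1-\alpha)^{1/t_q},\qquad 2\le q\le k.\tag{4}$$

**Theorem 5.**

(a) *For every $k$ and $\alpha$, the levels (4) give $\mathrm{FWE}=\mathrm{FWE}_2=\alpha$. Any levels with $\mathrm{FWE}\le\alpha$ satisfy $\alpha_2\le\alpha_2^{\rm T}$ and $\alpha_k\le\alpha_k^{\rm T}$.*

(b) *Suppose instead that $S$ is called significant when $\pi_S\le\alpha_{|S|}$, where $\Pr(\pi_S\le u)\le u$ for all $u\in[0,1]$ whenever $S$ is a clique of $G$. The maximum family-wise error rate, over all graphs and all joint laws of such p-values, is*

$$\min\{1,\ \max_qt_q\alpha_q\}.$$

*Hence the levels control the error rate at $\alpha<1$ for arbitrary valid tests if and only if $\alpha_q\le\alpha/t_q$ for every $q$.*

*Proof.* See Appendix E. □

**Remark 3.** A valid p-value for $Z_S$ is obtained by permuting the observations of each $\mathbf x_g$, $g\in S$, separately. With the levels $\alpha/t_q$, part (b) then gives control in finite samples, without (A1).

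### *3.3. Optimal critical values*

The statistics of overlapping cliques are correlated, so (4) may leave room at the intermediate steps. Define $c_q^*=c^*_q(k,\alpha)$ by

$$\Pr(M_q\ge c_q^*)=\alpha.$$

This value is unique, because $M_q$ has no atoms and has full support. By Theorem 2, control at level $\alpha$ requires $c_q\ge c_q^*$, however conservative the other steps are. The next theorem gives conditions under which all these lower bounds can be attained together.

**Theorem 6.** *Put $\beta(\mathbf c)=\max_q\Pr(M_q\ge c_q)$ and $\alpha_0(k)=1-\Phi\big(k\sqrt{2\log(k+1)}\big)$.*

(a) *For all $k$ and $\mathbf c$, $\mathrm{FWE}^{\rm cl}(\mathbf c)=\beta(\mathbf c)$. Thus $\mathrm{FWE}^{\rm cl}(\mathbf c)\le\alpha$ if and only if $c_q\ge c_q^*$ for every $q$.*

(b) *If $k\le4$ or $\beta(\mathbf c)\le\alpha_0(k)$, then $\mathrm{FWE}(\mathbf c)=\beta(\mathbf c)$. Thus, if $k\le4$ or $\alpha\le\alpha_0(k)$, then $\mathrm{FWE}(\mathbf c)\le\alpha$ if and only if $c_q\ge c_q^*$ for every $q$.*

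(c) *Some restriction in (b) is necessary: for $k=15$ and $\alpha$ sufficiently close to one, $\mathrm{FWE}(\mathbf c^*)>\alpha$.*

*Proof.* See Appendix F. □

Finally we fix $\alpha$, leave $\boldsymbol\Sigma$ unrestricted, and let $k$ grow after the limit in $n$ and $p$ has been taken. Put

$$\hat c_q=\gamma_qz_{\alpha-\eta}+(1-\gamma_q^2)^{1/2}z_{\eta/t_q},\qquad\gamma_q=\Big\{\frac{q(q-1)}{k(k-1)}\Big\}^{1/2},\quad\eta=\frac{\alpha}{1+\log k}.$$

**Theorem 7.** *Fix $0<\alpha<1/2$. Then $\mathrm{FWE}(\hat{\mathbf c})\le\alpha$ for every $k$, and the following statements hold.*

(a) *There are positive constants $A_1,A_2$, depending only on $\alpha$, such that for all $2\le q\le k$,*

$$A_1(1+L_q)\le c_q^*\le\hat c_q\le A_2(1+L_q),\qquad L_q=\{(1-q/k)\log t_q\}^{1/2}.$$

(b) *If $q/k\to0$, then $c_q^*$, $\hat c_q$ and $z_{\alpha_q^{\rm T}}$ are all asymptotic to $\{2q\log(k/q)\}^{1/2}$.*

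(c) *If $k\to\infty$ and $k-q=o(\sqrt k)$, then $c_q^*$ and $\hat c_q$ tend to $z_\alpha$.*

(d) *If $q$ is fixed and $k\to\infty$, then $\{1-\Phi(c_q^*)\}/\alpha_q^{\rm T}\to1$.*

*Proof.* See Appendix G. □

When $q/k\to0$, the critical values given by (2) are asymptotic to $\{2\log(k/q)\}^{1/2}$. By (b), they are too small by a factor $\sqrt q$.

## 4. Numerical study

### *4.1. Error rates and levels*

The tables evaluate the formulas of Section 3 and involve no simulation.

Table 1: Worst-case limiting error of the levels (2).

| $k$ | 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| $\mathrm{FWE}_2$ at $\alpha=0.05$ | 0.098 | 0.098 | 0.116 | 0.143 | 0.185 | 0.226 | 0.401 |
| $\lim_{\alpha\to0}\mathrm{FWE}/\alpha$ | 2 | 2 | 2.4 | 4 | 8 | 16 | 518.4 |

Table 2: Levels for $k=6$ and $\alpha=0.05$.

| $q$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $t_q$ | 9 | 8 | 4 | 2 | 1 |
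| Levels (2) | 0.0170 | 0.0253 | 0.0336 | 0.05 | 0.05 |
| Turán levels (4) | 0.0057 | 0.0064 | 0.0127 | 0.0253 | 0.05 |

### *4.2. An example*

The EEG analysis in [9] has $k=4$ channels and $n=77$. For $q=4,3,2$, the levels (4) give the critical values $1.645$, $1.955$, $2.234$, in place of $1.645$, $1.645$, $1.955$. The reported global statistic is $32.44$, and the smallest statistic for a triple is $12.84$. Three of the pair statistics exceed $21$ and the other three are at most $1.45$. All decisions of that analysis therefore remain the same under the corrected levels.

## 5. Summary

In step-down tests of independence, the exponent $q/k$ of the Tukey–Welsch levels should be replaced by $1/t_q$. The resulting $\rho V$ procedure has limiting family-wise error rate exactly $\alpha$, and the levels $\alpha/t_q$ are the largest that work with arbitrary valid tests. For the $\rho V$ statistics, the smallest possible critical values are governed by the heaviest clique of a Turán graph with Gaussian edge weights.

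The constant $\alpha_0(k)$ in Theorem 6 is very small. We do not know whether $\mathbf c^*$ itself is valid for unrestricted $\boldsymbol\Sigma$ when $k\ge5$ and $\alpha$ is a conventional level. In that range our results are those of Theorems 5 and 7.

## A. Proof of Theorem 1

By scale invariance, assume $\|\boldsymbol\Sigma_{gg}\|_F=1$ for all $g$. Then $\rho V_{gh}=\|\boldsymbol\Sigma_{gh}\|_F^2\le1$, and (A1) says that $\operatorname{tr}\boldsymbol\Sigma_{gg}^4\to0$.

Put $m=n-1$. An orthogonal transformation of the sample gives $\mathbf S_{gh}=m^{-1}\sum_{i=1}^m\mathbf y_{gi}\mathbf y_{hi}^\top$, where $\mathbf y_1,\dots,\mathbf y_m$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Define the kernel

$$\phi_{gh}(\mathbf y,\mathbf y')=(\mathbf y_g^\top\mathbf y'_g)(\mathbf y_h^\top\mathbf y'_h).$$

Let $a_{gi}=\|\mathbf y_{gi}\|^2$, with average $\bar a_g$. Expanding the Frobenius norm gives

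$$(m-1)(m+2)Q_{gh}=2U_{gh}+D_{gh},$$

where $U_{gh}=\sum_{i<j}\phi_{gh}(\mathbf y_i,\mathbf y_j)$ and $D_{gh}=\sum_i(a_{gi}-\bar a_g)(a_{hi}-\bar a_h)$.

Since $\operatorname{var}(a_{gi})=2$, the Cauchy–Schwarz inequality gives $\mathrm E|D_{gh}|\le2(m-1)$. Also

$$\mathrm E(\mathbf y_{g1}^\top\mathbf y_{g2})^4=3(1+2\operatorname{tr}\boldsymbol\Sigma_{gg}^4)\le9.$$

Hence $\phi_{gh}$ has second moment at most $9$. Its mean is $\rho V_{gh}$, and $\operatorname{var}(U_{gh})=O(m^3)$. It follows that $Q_{gh}=\rho V_{gh}+O_p(n^{-1/2})$ for all $g,h$, including $g=h$. Therefore

$$HRV_{gh}=\rho V_{gh}+O_p(n^{-1/2}).\tag{5}$$

Now let $gh$ be an edge, so that the two blocks are independent. Then $D_{gh}$ has mean zero and variance $4(m-1)$. The kernel is degenerate, that is, $\mathrm E\phi_{gh}(\mathbf y_1,\mathbf y')=0$ for all $\mathbf y'$. It satisfies $\mathrm E\phi_{gh}^2=1$ and $\mathrm E\phi_{gh}^4\le81$. Thus

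$$Z_{gh}=\sqrt2\,U_{gh}/m+o_p(1).\tag{6}$$

For edges $gh$ and $uv$, sum over the coordinates $a,b,c,d$ of the four blocks and apply Isserlis' formula:

$$\begin{aligned}\mathrm E(\phi_{gh}\phi_{uv})&=\sum_{a,b,c,d}\{\mathrm E(y_{g,a}y_{h,b}y_{u,c}y_{v,d})\}^2\\&=\rho V_{gu}\rho V_{hv}+\rho V_{gv}\rho V_{hu}+2\operatorname{tr}(\boldsymbol\Sigma_{gu}\boldsymbol\Sigma_{uh}\boldsymbol\Sigma_{hv}\boldsymbol\Sigma_{vg}).\end{aligned}$$

The absolute value of the trace is at most $\|\boldsymbol\Sigma_{gu}\|_{\rm op}\|\boldsymbol\Sigma_{uh}\|_F\|\boldsymbol\Sigma_{hv}\|_{\rm op}\|\boldsymbol\Sigma_{vg}\|_F$. This tends to zero, because $\|\boldsymbol\Sigma_{gu}\|^2_{\rm op}\le\|\boldsymbol\Sigma_{gg}\|_{\rm op}\|\boldsymbol\Sigma_{uu}\|_{\rm op}\to0$. So $\mathrm E(\phi_{gh}\phi_{uv})\to\Gamma_{gh,uv}$.

We use Theorem 1 of Hall [7]. Let $\psi$ be a symmetric degenerate kernel depending on $m$, and put $J(\mathbf y,\mathbf y')=\mathrm E\{\psi(\mathbf y_1,\mathbf y)\psi(\mathbf y_1,\mathbf y')\}$. If

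$$(\mathrm EJ^2+m^{-1}\mathrm E\psi^4)/(\mathrm E\psi^2)^2\to0,$$

then $\sum_{i<j}\psi(\mathbf y_i,\mathbf y_j)/(m^2\mathrm E\psi^2/2)^{1/2}$ is asymptotically standard normal. The law of $\mathbf y_i$ may depend on $m$, since $\mathbf y_i$ can be written as a function of one uniform variable.

Take $\psi=\sum_{e\in E(G)}b_e\phi_e$ with fixed coefficients. Then $\mathrm E\psi^2\to\mathbf b^\top\boldsymbol\Gamma\mathbf b$ and $\mathrm E\psi^4=O(1)$. The quantity $(\mathrm EJ^2)^{1/4}$ is the Schatten 4-norm of the integral operator with kernel $\psi$.

For an edge $gh$, the products of a standardized principal component of block $g$ with one of block $h$ are orthonormal, and they diagonalize $\phi_{gh}$. The eigenvalues are the products of those of $\boldsymbol\Sigma_{gg}$ and $\boldsymbol\Sigma_{hh}$. By the triangle inequality,

$$(\mathrm EJ^2)^{1/4}\le\sum_{gh\in E(G)}|b_{gh}|(\operatorname{tr}\boldsymbol\Sigma_{gg}^4\operatorname{tr}\boldsymbol\Sigma_{hh}^4)^{1/4}\to0.$$

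Hall's theorem therefore applies when $\mathbf b^\top\boldsymbol\Gamma\mathbf b>0$. Otherwise the variance of $\sum_eb_eU_e/m$ tends to zero. The result follows from (6) and the Cramér–Wold device.

## B. Proof of Theorem 2

We use Slepian's inequality [21]: for a centred normal vector with unit variances, $\Pr(X_i<u_i\text{ for all }i)$ does not decrease when the correlations are increased.

*Upper bound.* Given an admissible sequence, choose a subsequence that attains the upper limit and along which $G$ is constant and all $\rho V_{gh}$ converge. If a true $\mathcal H_S$ is rejected, then every maximal clique containing $S$ is significant.

In Theorem 1, $\boldsymbol\Gamma$ has unit diagonal and nonnegative entries, and $\Gamma_{e,e'}=0$ for distinct edges of one clique. So the $Z_C$, indexed by the cliques of $G$, converge jointly to a normal vector with unit variances whose correlations are at least those of the $W_C$. By Slepian's inequality, the limiting error is at most $P_G(\mathbf c)$.

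*Lower bound.* Given $G$, let $\mathbf B$ be the adjacency matrix of its complement. For any $p\to\infty$, take

$$\boldsymbol\Sigma=(\mathbf I_k+\varepsilon_n\mathbf B)\otimes\mathbf I_p,\qquad\varepsilon_n=n^{-1/8}/k.\tag{7}$$

This sequence is positive definite and admissible, and its null graph is $G$. For a non-edge, $\rho V_{gh}=\varepsilon_n^2$, so $Z_{gh}\to\infty$ in probability by (5). For the edges, Theorem 1 applies with $\boldsymbol\Gamma=\mathbf I$.

Hence, with probability tending to one, every set that is not a clique is significant. On that event, the hypothesis of a maximal clique is rejected exactly when the clique is significant. The error probability therefore tends to $P_G(\mathbf c)$.

Both arguments remain valid when $G$ is restricted to complete multipartite graphs.

## C. Proof of Theorem 3

Visit the vertices in a uniformly random order, and keep a vertex if it is adjacent to all those already kept. The result is a maximal clique. Let $\nu(C)$ be the probability that it equals $C$, so that $\sum_C\nu(C)=1$.

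Fix $C\in\mathcal C(G)$ with $|C|=q$. By maximality, each $v\notin C$ has a non-neighbour $f(v)\in C$. The sets $B_a=\{a\}\cup f^{-1}(a)$, $a\in C$, partition $[k]$. Let $\mathcal E$ be the event that every $a\in C$ is visited first among the vertices of $B_a$.

On $\mathcal E$ the algorithm returns $C$. To see this, suppose that the vertices kept so far are exactly the visited vertices of $C$. If the next vertex lies in $C$, it is kept. If it is some $v\notin C$, then $f(v)$ has already been kept, and $v$ is discarded.

The relative orders within disjoint sets are independent, so

$$\nu(C)\ge\Pr(\mathcal E)=\prod_{a\in C}\frac1{|B_a|}\ge\frac1{t_q}.$$

Summing over $C$ proves (3).

Suppose that $G$ is not complete multipartite. Then there are an edge $ab$ and a third vertex $v$ adjacent to neither $a$ nor $b$. Take a maximal clique $C\supseteq\{a,b\}$ and choose $f(v)=a$. An order that begins with $C\setminus\{a\}$, followed by $v$ and then $a$, returns $C$ but lies outside $\mathcal E$. Thus $\nu(C)\ge1/t_{|C|}+1/k!$, and the sum in (3) is at most $1-1/k!$.

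If $G$ is complete multipartite with part sizes $s_1,\dots,s_q$, the sum equals $s_1\cdots s_q/t_q$. This is one exactly when the sizes differ by at most one.

## D. Proof of Theorem 4 and Remark 2

Write $1-\alpha_q=(1-\alpha)^{w_q}$. The maximal cliques of $T_{k,2}$ are its $t_2$ edges, so the sequence (7) gives

$$\mathrm{FWE}_2\ge1-(1-\alpha)^{t_2w_2}.\tag{8}$$

For an upper bound, pass to a subsequence as in Appendix B. Let $\mathcal D$ be a family of cliques covering the edges of $G$, and call $\sum_{C\in\mathcal D}w_{|C|}$ its *cost*. If a true hypothesis about a pair is rejected, some member of $\mathcal D$ is significant. The limiting correlations are nonnegative, so Slepian's inequality bounds the limiting probability of this event by $1-(1-\alpha)^{\rm cost}$. Hence (8) is an equality if every graph has a cover of cost at most $t_2w_2$.

We use two known theorems, stated as Theorems 1.1 and 1.2 in [2]. The edges of any graph on $k$ vertices can be partitioned

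- into at most $t_2$ edges and triangles [5], and
- into cliques whose sizes sum to at most $2t_2$ [4, 6, 10].

The first proves Remark 2, where $w_2=w_3=1/t_2$.

Now take the levels (2) with $k\ge4$, so that $t_2w_2=2t_2/k$. If $G$ has no clique of size $k-1$, the second theorem gives the required cover. If $G$ is complete, one clique of cost $1$ suffices. In the remaining case, $G$ is covered by a clique of size $k-1$ and at most $k-2$ edges. The cost is at most $(3k-4)/k$, and $3k-4\le2\lfloor k^2/4\rfloor$ for $k\ge4$. For $k=3$ we have $w_2=w_3=1$, and every graph has a cover of cost at most $2=t_2w_2$. This proves the formula for $\mathrm{FWE}_2$.

For the second statement, Theorems 2 and 3 and the union bound give $\mathrm{FWE}\le\max_qt_q\alpha_q$. In the other direction, distinct sets $C,C'$ of size $q$ have $\operatorname{corr}(W_C,W_{C'})\le1-2/q\le1-2/k$. Considering $W_C+W_{C'}$, we obtain for $c_q\ge0$

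$$\Pr(W_C\ge c_q,\,W_{C'}\ge c_q)\le1-\Phi\big(c_q\sqrt{1+1/k}\big)\le\alpha_qe^{-c_q^2/(2k)}.$$

The last step uses that $\{1-\Phi(x)\}e^{x^2/2}$ is decreasing. Since $t_q\le2^k$, the second Bonferroni inequality yields

$$\Pr(M_q\ge c_q)\ge t_q\alpha_q\big\{1-2^ke^{-c_q^2/(2k)}\big\}.\tag{9}$$

Thus $\mathrm{FWE}\sim\max_qt_q\alpha_q$ as $\alpha\to0$, and (2) gives the stated limit. The limit is at most $3^{k/3}$. For $k\ge4$, the choice $q=\lceil k/3\rceil$ shows that it is at least $0.3\cdot3^{k/3}$.

## E. Proof of Theorem 5

(a) The $W_C$ are nonnegatively correlated. By Slepian's inequality and (3),

$$1-P_G(\mathbf c)\ge\prod_{C\in\mathcal C(G),\,|C|\ge2}(1-\alpha)^{1/t_{|C|}}\ge1-\alpha.$$

So $\mathrm{FWE}\le\alpha$ by Theorem 2, while $\mathrm{FWE}_2\ge\alpha$ by (8). The necessary conditions follow from Theorem 2 with $G=T_{k,2}$ and with the complete graph.

(b) An error requires a significant maximal clique. By (3), this has probability at most $\max_qt_q\alpha_q$.

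For sharpness, take $G=T_{k,q}$ with maximal cliques $C_1,\dots,C_{t_q}$, and let $U$ be uniform on $[0,1]$. Put $\pi_{C_i}=U+i/t_q$ modulo one, $\pi_S=U$ for the other cliques, and $\pi_S=0$ for all remaining sets. These p-values are valid, and the error probability is $\min(1,t_q\alpha_q)$.

## F. Proof of Theorem 6

Write $\beta=\beta(\mathbf c)$. Theorem 2 gives $\beta\le\mathrm{FWE}^{\rm cl}\le\mathrm{FWE}$.

(a) We use a symmetrization argument in the manner of Zykov. Let $G$ be complete $q$-partite with $q\ge2$, and suppose that two parts $A$ and $B$ have sizes $b+s+1$ and $b$, where $s\ge1$. Form $G'$ by moving one vertex from $A$ to $B$. We claim that $P_{G'}\ge P_G$.

Let $G_0$ be the common subgraph in which both parts have size $b$, and condition on its edge weights. Let $I$ be the indicator that $W_C<c_q$ for all $q$-cliques of $G_0$. Let $F_A$ be the conditional probability that $W_C<c_q$ for all $q$-cliques through one new vertex added to the part $A$ of $G_0$. Define $F_B$ likewise. By symmetry, $(I,F_A)$ and $(I,F_B)$ have the same law.

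Different new vertices are joined to $G_0$ by disjoint sets of edges, so $1-P_G=\mathrm E(IF_A^{s+1})$. In $G'$, ignore the cliques that contain two new vertices. Hölder's inequality then gives

$$1-P_{G'}\le\mathrm E(IF_A^sF_B)\le\{\mathrm E(IF_A^{s+1})\}^{s/(s+1)}\{\mathrm E(IF_B^{s+1})\}^{1/(s+1)}=1-P_G.$$

Finitely many such moves lead to $T_{k,q}$. Hence $P_G\le\Pr(M_q\ge c_q)\le\beta$. The empty graph has $P_G=0$, so (a) follows.

(b) By (a), it remains to show $P_G\le\beta$ when $G$ is not complete multipartite.

First let $\beta\le\alpha_0(k)$. Since $\alpha_q\le\beta$, we have $c_q\ge k\sqrt{2\log(k+1)}$. By the arithmetic–geometric mean inequality,

$$2^ke^{-c_q^2/(2k)}\le\{2/(k+1)\}^k\le1/k!.$$

The union bound, the last statement of Theorem 3, and (9) now give

$$P_G\le(1-1/k!)\max_qt_q\alpha_q\le\beta.$$

Next let $k\le4$. A triangle-free graph has at most $t_2$ edges by (3), so $P_G\le\Pr(M_2\ge c_2)\le\beta$. Otherwise $k=4$, and $G$ consists of a triangle and at most one further edge. Then

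$$1-P_G\ge(1-\alpha_3)(1-\alpha_2),\qquad1-\alpha_2\ge(1-\beta)^{1/4}.$$

For standard normal $X,Y$ that are jointly normal with correlation $\rho\ge0$, Nelson's hypercontractive inequality [18] gives $\mathrm E\{f(X)f(Y)\}\le\|f\|_{1+\rho}^2$. The two triangles of $T_{4,3}$ have correlation $1/3$. Taking $f$ to be an indicator,

$$1-\beta\le\Pr(M_3<c_3)\le(1-\alpha_3)^{3/2}.$$

Hence $1-P_G\ge(1-\beta)^{2/3+1/4}\ge1-\beta$.

(c) Let $G$ consist of three disjoint 5-cycles together with all edges between different cycles. Its maximal cliques take one edge from each cycle, so they all have size $6$. An edge of a cycle lies in a fraction $1/5$ of them, and any other edge lies in a fraction $4/25$. The average of $W_C$ over $\mathcal C(G)$ therefore has variance

$$\sigma_1^2=\frac1{15}\Big(\frac{15}{25}+75\cdot\frac{16}{625}\Big)=\frac1{15}\cdot\frac{63}{25}.$$

The graph $T_{15,6}$ has part sizes $3,3,3,2,2,2$. The corresponding average $\bar W$ has variance

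$$\sigma_2^2=\frac1{15}\Big(\frac39+\frac96+\frac34\Big)=\frac1{15}\cdot\frac{31}{12}>\sigma_1^2.$$

By symmetry, $\operatorname{cov}(W_C,\bar W)=\sigma_2^2$ for every maximal clique of $T_{15,6}$. So $M_6-\bar W$ is independent of $\bar W$. Choose $L$ with $\Pr(M_6-\bar W\le L)\ge1/2$. Then

$$1-P_G(\mathbf c^*)\le\Phi(c_6^*/\sigma_1),\qquad1-\alpha=\Pr(M_6<c_6^*)\ge\tfrac12\Phi\{(c_6^*-L)/\sigma_2\}.$$

As $\alpha\to1$ we have $c_6^*\to-\infty$, and so $\{1-P_G(\mathbf c^*)\}/(1-\alpha)\to0$. Thus $P_G(\mathbf c^*)>\alpha$ for $\alpha$ close to one.

## G. Proof of Theorem 7

*Validity.* For $|C|=q<k$ we have $\operatorname{cov}(W_C,W_{[k]})=\gamma_q$. Hence

$$W_C=\gamma_qW_{[k]}+(1-\gamma_q^2)^{1/2}R_C$$

with $R_C$ standard normal. If $W_C\ge\hat c_{|C|}$, then either $W_{[k]}\ge z_{\alpha-\eta}$, or $|C|<k$ and $R_C\ge z_{\eta/t_{|C|}}$. By (3), $P_G(\hat{\mathbf c})\le(\alpha-\eta)+\eta=\alpha$. Theorem 2 gives $\mathrm{FWE}(\hat{\mathbf c})\le\alpha$, and therefore $c_q^*\le\hat c_q$.

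*Upper bound.* Put $r=k-q$. We have $1-\gamma_q^2\le2r/k$ and $\eta\le\alpha/2$. Also $z_a\le\{2\log(1/a)\}^{1/2}$. Thus

$$\hat c_q\le z_{\alpha-\eta}+2\{L_q^2+(r/k)\log(1/\eta)\}^{1/2}.\tag{10}$$

*Lower bound.* Attach independent standard normal variables $\xi_v$ to the vertices, and put $Y_C=q^{-1/2}\sum_{v\in C}\xi_v$. If two $q$-sets share $j$ vertices, then

$$\operatorname{corr}(W_C,W_{C'})=\rho_j:=\frac{j(j-1)}{q(q-1)}\le\frac jq=\operatorname{corr}(Y_C,Y_{C'}).$$

By Slepian's inequality, $M_q$ is stochastically at least $Y=\max_{C\in\mathcal C(T_{k,q})}Y_C$.

The variable $Y$ is $q^{-1/2}$ times a sum of $q$ independent maxima, one for each part. Each maximum has variance at most one by the Gaussian Poincaré inequality, so $\operatorname{var}(Y)\le1$. Since $\Pr(Y\le c_q^*)\ge1-\alpha>1/2$, Chebyshev's inequality gives $c_q^*\ge\mathrm EY-\sqrt2$. A single clique shows that $c_q^*\ge z_\alpha$. Therefore

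$$c_q^*\ge\max\{z_\alpha,\ \mathrm EY-\sqrt2\},\qquad\mathrm EY=q^{-1/2}\sum_{i=1}^qe(s_i).\tag{11}$$

Here the $s_i$ are the part sizes of $T_{k,q}$, and $e(s)$ is the expected maximum of $s$ independent standard normal variables. The function $e$ is increasing, with $e(1)=0$, $e(2)=\pi^{-1/2}$ and $e(s)\sim(2\log s)^{1/2}$.

*Part (a).* If $q\le k/2$, all $s_i$ are at least $2$, and both $\mathrm EY$ and $L_q$ are of order $\{q\log(k/q)\}^{1/2}$. If $q>k/2$, then $\mathrm EY=r/(\pi q)^{1/2}$ and $L_q=r\{(\log2)/k\}^{1/2}$. As $z_\alpha>0$, (11) gives the lower bound.

For $r\ge1$ we have $t_q\ge r+1$, so

$$(r/k)\log(1+\log k)\le(r/k)\log r+(r/k)\log(k/r)\le L_q^2+1.$$

Together with (10) and $z_{\alpha-\eta}\le z_{\alpha/2}$, this gives the upper bound. The case $r=0$ is immediate from (10).

*Part (b).* Put $\ell=q\log(k/q)$. By (11), $c_q^*\ge(1-o(1))(2\ell)^{1/2}$. On the other hand, $\log t_q\le\ell$. Also $\log(1/\eta)=o(\ell)$, because $\ell\ge2\log(k/2)$ for $2\le q\le k/e$. The definition of $\hat c_q$ then gives $\hat c_q\le(1+o(1))(2\ell)^{1/2}$. Finally, $c_q^*\le z_{\alpha_q^{\rm T}}\le z_{\alpha/t_q}$ by Theorem 5(a), and the same upper bound applies to $z_{\alpha/t_q}$.

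*Part (c).* Here $L_q\to0$, $\eta\to0$ and $(r/k)\log(1/\eta)\to0$. The claim follows from (10) and (11).

*Part (d).* We use the normal comparison lemma [12, Section 4.2]. For $N$ jointly normal standard variables with correlations $\rho_{ab}\in[0,\delta]$, where $\delta<1$, it states that

$$\Big|\Pr\big(\max_aX_a\le u\big)-\Phi(u)^N\Big|\le K_\delta\sum_{a<b}\rho_{ab}\exp\{-u^2/(1+\rho_{ab})\}.$$

Fix $\lambda>0$ and take $u=z_{\lambda/t_q}$, so that $u^2=(2q+o(1))\log k$. Only pairs of cliques sharing $j\in\{2,\dots,q-1\}$ vertices contribute to the sum, and there are $O(k^{2q-j})$ such pairs. Their contribution is at most $k^{\theta_j+o(1)}$, where

$$\theta_j=\frac{2q\rho_j}{1+\rho_j}-j.$$

With $x=j/q$ we have $\rho_j<x^2$ and $2x^2/(1+x^2)\le x$, so $\theta_j<0$. Hence $\Pr(M_q\le z_{\lambda/t_q})\to e^{-\lambda}$ for every $\lambda>0$. By monotonicity,

$$t_q\{1-\Phi(c_q^*)\}\to-\log(1-\alpha).$$

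The quantity $t_q\alpha_q^{\rm T}$ has the same limit, which proves (d).
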